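# Hierarchical Clustering above One Third: Constant-Factor Surplus and Tight Bounds for Average Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Moseley and Wang proved that average linkage is a $\frac13$-approximation for their reward objective. When the reward is scaled to $[0,1]$, their proof shows that average linkage has value at least $\frac13$, which is also the expected value of a random tree. This paper studies the *surplus*, the part of the value above this baseline. The main result is that, for arbitrary similarities, a $0.22$ fraction of the optimal surplus can be found in polynomial time, up to any fixed additive error. The same algorithm finds value $1-O(\sqrt\delta)$ when the optimum is $1-\delta$, and it improves on the $0.585$ guarantee of Alon, Azar and Vainstein at every value of the optimum. Under standard assumptions, the additive error cannot be removed and the order $\sqrt\delta$ is optimal. We also sharpen the theorem for average linkage itself: its approximation ratio on $n$ points is $\frac13+\Theta(n^{-1/2})$.

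## 1. Introduction

A hierarchical clustering arranges $n$ data points as the leaves of a rooted tree, with the aim that similar points stay together until far from the root. **Agglomerative** algorithms build the tree by merging clusters, and **divisive** algorithms build it by splitting them. The standard agglomerative rule is **average linkage**, which always merges two clusters of largest mean similarity.

**Motivation:** Moseley and Wang (2023) introduced a reward objective and proved that average linkage earns at least a third of the optimum. They proved the same for a random tree, which never reads the input. A guarantee of this size therefore cannot certify that an algorithm has found any structure.

Larger ratios only partly solve the problem. The best published ratio is $0.585$ (Alon et al., 2020). It promises nothing beyond a random tree even when the optimal tree is $70\%$ better than random. For a similar reason, the experiments of Naumov et al. (2021) subtract the reward of a random tree before comparing algorithms. We ask whether a constant-factor guarantee survives this subtraction.

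**Problem Formulation:** The input is a set $V$ of $n\ge3$ points with similarities $w_{uv}\ge0$ of total weight $W=\sum_{u<v}w_{uv}>0$. For a binary tree $T$ with leaf set $V$, let $|T_{uv}|$ be the number of leaves below the least common ancestor of $u$ and $v$. Define
$$\mathrm{reward}(T)=\sum_{u<v}w_{uv}\,(n-|T_{uv}|),\qquad \mathrm{val}(T)=\frac{\mathrm{reward}(T)}{(n-2)W},\qquad \mathrm{opt}=\max_T\mathrm{val}(T).$$
A random tree has expected value $\frac13$, and $\frac13\le\mathrm{opt}\le1$. The **surplus** of $T$ is $\mathrm{val}(T)-\frac13$.

**Results:** Our main result, Theorem 5, gives for every fixed $\epsilon>0$ a randomized polynomial-time algorithm with
$$\mathrm E[\mathrm{val}(T)]-\tfrac13\ \ge\ \kappa\left(\mathrm{opt}-\tfrac13\right)-\epsilon,\qquad \kappa=\frac{8}{9\pi+8}>0.22 .$$
Thus, whenever some tree beats the baseline by a constant, a tree that beats it by a proportional constant can be found. To our knowledge, no such guarantee was known for general similarities. Average linkage does not have one, and neither does the $0.585$-approximation algorithm (Section 5).

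Up to $\epsilon$, the same algorithm also has value at least $0.598\,\mathrm{opt}$ and at least $1-2.23\sqrt{1-\mathrm{opt}}$. The gain in the worst-case ratio is small. The substantial gains are at the two ends of the range of $\mathrm{opt}$, where the bounds are optimal up to constant factors.

For average linkage, the approximation ratio was known to lie between $\frac13+\Omega(n^{-2})$ (Moseley and Wang, 2023) and $\frac13+O(n^{-1/3})$ (Charikar et al., 2019). Theorems 6 and 8 improve both sides and show that it is $\frac13+\Theta(n^{-1/2})$.

**Related Work (This Objective):** Charikar et al. (2019) obtained the ratio $0.336$ using one random hyperplane followed by random splits. We use their calculation of how a hyperplane splits three vectors. Ahmadian et al. (2020) obtained $0.4246$ by starting with a Max-Uncut Bisection, and Alon et al. (2020) improved the analysis of that approach to $0.585$. Vainstein et al. (2021) gave approximation schemes for dense instances by compressing the optimal tree to constant size. Our Lemma 4 is a version of their compression.

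**Related Work (Other Objectives):** The reward is the complement of the cost of Dasgupta (2016). Charikar and Chatziafratis (2017) gave an $O(\sqrt{\log n})$-approximation for that cost, together with the hardness result used in Section 5.3.

Conditioning a semidefinite relaxation to lower its average correlation is due to Barak et al. (2011) and, with cardinality constraints, to Raghavendra and Tan (2012). Our new step is to split the relaxed reward into a mean part and a covariance part, and to turn each part into a tree separately. Neither conversion loses a constant factor on the baseline, so the surplus can be tracked.

## 2. Preliminaries

Write $uv|z$ for the event that $z$ is not below the least common ancestor of $u$ and $v$. Then $n-|T_{uv}|$ counts the points $z$ with $uv|z$. In a binary tree, exactly one of $uv|z$, $uz|v$, $vz|u$ holds for each triple.

We use two published facts about bisections, for even $n$.

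* **(B1)** Some bisection leaves uncut a weight of at least $\frac1n\max_T\mathrm{reward}(T)$ (Alon et al., 2020, Theorem 3.1).
* **(B2)** For any nonnegative weights, a randomized polynomial-time algorithm finds a bisection whose expected uncut weight is at least $0.8776$ times the maximum (Austrin et al., 2016; Wu et al., 2015).

### 2.1 Analyzing Average Linkage

The *height* of a merge is the mean similarity between the two merged clusters. Heights never increase during the run, because each new mean is a convex combination of old ones. Let $\Pi_\lambda$ be the partition produced by the merges of height greater than $\lambda$.

**Lemma 1** *If $T$ is returned by average linkage, then $W=\int_0^\infty\sum_{A\in\Pi_\lambda}\binom{|A|}2\,d\lambda$ and*
$$\mathrm{val}(T)-\frac13=\frac1{3(n-2)W}\int_0^\infty\sum_{A\in\Pi_\lambda}|A|\,(|A|-1)\,(n-|A|)\,d\lambda .$$

**Proof** Replace each $w_{uv}$ by the height of the merge that joins $u$ and $v$. This preserves the total weight across every merge, so it preserves $W$ and $\mathrm{reward}(T)$. The new weight of a pair is the measure of the set of $\lambda\ge0$ for which the pair lies inside a cluster of $\Pi_\lambda$. This gives the first identity.

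For a cluster of $T$ of size $k$, the sum of $n-|T_{uv}|$ over its pairs is $\binom k2(n-k)+\binom k3$. Subtracting $\binom k2\frac{n-2}3$ leaves $\frac13k(k-1)(n-k)$. Now sum over $\Pi_\lambda$ and integrate. ■

### 2.2 Analyzing Hyperplane Splits

Let $Q$ be a positive semidefinite matrix indexed by $V$, with diagonal entries at most $1-\frac1n$. Raising the diagonal to $1$ gives the Gram matrix of unit vectors with angles $\theta_{uv}=\arccos Q_{uv}$ for $u\ne v$.

The random tree $\mathrm{Hyp}(Q)$ is built from a sequence of independent uniform hyperplanes through the origin. Each hyperplane splits every current cluster that has vectors on both of its sides. All angles are at least $\sqrt{2/n}$, so polynomially many hyperplanes suffice in expectation.

**Lemma 2** *In $\mathrm{Hyp}(Q)$,*
$$\Pr[uv|z]=\frac{\theta_{uz}+\theta_{vz}-\theta_{uv}}{\theta_{uz}+\theta_{vz}+\theta_{uv}}.$$

**Proof** A hyperplane separates $u$ from $v$ with probability $\theta_{uv}/\pi$. As in Charikar et al. (2019), the three such equations show that it separates $z$ from both $u$ and $v$ with probability $(\theta_{uz}+\theta_{vz}-\theta_{uv})/2\pi$. Hence it splits the triple with probability $(\theta_{uz}+\theta_{vz}+\theta_{uv})/2\pi$. The first hyperplane that splits the triple decides the event. ■

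If $z$ is orthogonal to both $u$ and $v$, this probability equals $g(Q_{uv})$, where
$$g(\rho)=\frac{\pi-\arccos\rho}{\pi+\arccos\rho}.$$
The value $g(0)=\frac13$ is exactly the baseline. Put $s=\frac8{9\pi}$.

**Lemma 3** *(a) $g(\rho)\ge\frac13+s\rho$ on $[-\frac12,1]$. (b) $g(\rho)\ge\frac45\rho$ on $[-1,1]$.*

**Proof** With $\theta=\arccos\rho$ we have $g'(\rho)=2\pi/\psi(\theta)$, where $\psi(\theta)=(\pi+\theta)^2\sin\theta$. In particular $g'(0)=s$.

The function $\psi$ increases on $[0,\frac\pi2]$, so $g$ is convex on $[0,1]$ and (a) holds there. Also $\psi$ is log-concave on $(0,\pi)$, and $\psi(\frac{2\pi}3)=\frac{25\sqrt3}{18}\pi^2>\frac94\pi^2=\psi(\frac\pi2)$. Hence $g'\le s$ on $[-\frac12,0]$, which gives the rest of (a).

Part (b) is trivial for $\rho\le0$. On $[0,1]$, the function $g$ lies above its tangents
$$\frac35+\frac{32\sqrt2}{25\pi}\Big(\rho-\frac1{\sqrt2}\Big)\qquad\text{and}\qquad\frac57+\frac{144}{49\pi}\Big(\rho-\frac{\sqrt3}2\Big).$$
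At $\rho=0.8$ both exceed $0.65$, while $\frac45\rho=0.64$. The first has slope below $\frac45$, so it covers $[0,0.8]$. The second has slope above $\frac45$, so it covers $[0.8,1]$. ■

## 3. A Constant-Factor Guarantee for the Surplus

This section proves the main result. Fix $\eta\in(0,\frac1{10})$. We may assume $n\ge1/\eta$, since smaller instances can be solved by enumeration. We may also assume that $n$ is even, since adding an isolated point and deleting it afterwards changes values by $O(1/n)$. It is convenient to work with
$$r(T)=\frac{\mathrm{reward}(T)}{nW},\qquad\text{which satisfies}\qquad \mathrm{val}(T)-2\eta\le r(T)\le\mathrm{val}(T).$$

### 3.1 Skeletons

A *skeleton* is a binary tree with at most $3/\eta$ leaves, called *labels*, that have positive integer sizes summing to $n$. The size $n_x$ of a node $x$ is the total size of the labels below it. For labels $a,b$, let $a\vee b$ be their least common ancestor, with $a\vee a=a$. Define
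$$K(a,b)=1-\frac{n_{a\vee b}}n=\sum_{x\ne\text{root}}\frac{n_{\mathrm{parent}(x)}-n_x}{n}\,\mathbb 1_x(a)\,\mathbb 1_x(b),\tag{1}$$
where $\mathbb 1_x(a)$ indicates that $a$ is at or below $x$. Note that $0\le K\le1-\frac1n$.

**Lemma 4** *For every binary tree $T$ there are a skeleton and a labeling $(X_u)_{u\in V}$, using each label $a$ exactly $n_a$ times, such that $K(X_u,X_v)\ge1-|T_{uv}|/n-2\eta$ for all $u\ne v$.*

**Proof** Call a node of $T$ heavy if it has more than $\eta n$ leaves. A heavy node is an *end* if it has no heavy child and a *fork* if it has two. The ends have disjoint leaf sets, so there are fewer than $1/\eta$ ends and fewer than $1/\eta$ forks. The remaining heavy nodes form fewer than $2/\eta$ maximal vertical paths. Each node on such a path has one light subtree hanging from it.

We group the points into bags. The leaves of each end form a bag. Each path is cut into consecutive runs, where a run is closed as soon as its light subtrees hold more than $\eta n$ points or the path stops. The points in the light subtrees of a run form a bag. Every bag has at most $2\eta n$ points. Apart from at most one bag per path, every bag has more than $\eta n$ points. So there are at most $3/\eta$ bags, and these are the labels.

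To form the skeleton, keep the forks and replace each end by its bag. Replace each run by a single node whose two children are its bag and the part of the tree below the run.

Let $x$ be the least common ancestor of $u$ and $v$ in $T$. If $x$ is a fork, then $n_{X_u\vee X_v}=|T_{uv}|$. If $x$ lies on a run, then both labels are below the node of that run, whose size is at most $|T_{uv}|+2\eta n$. Otherwise $u$ and $v$ share a bag, which has size at most $2\eta n$. ■

### 3.2 The Relaxation

Fix a skeleton and let $\ell=\lceil\eta^{-4}\ln(3/\eta)\rceil$. Consider the problem of maximizing $\frac1W\sum_{u<v}w_{uv}K(X_u,X_v)$ over labelings with the prescribed sizes. We take its sum-of-squares (Lasserre) relaxation of degree $2\ell+4$ in the indicators $\mathbb 1[X_u=a]$. This is a semidefinite program of size $n^{O(\ell)}$. As usual, we ignore the arbitrarily small numerical error in solving it.

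A solution gives consistent distributions for the labels of any $\ell+2$ points. We use two standard properties, which continue to hold after conditioning on the labels of up to $\ell$ points.

* **(P1)** The covariance matrix of the indicators $\mathbb 1[X_u=a]$ is positive semidefinite.
* **(P2)** $\sum_{z\in V}\Pr[X_z=b\mid X_u=a]=n_b$ whenever $\Pr[X_u=a]>0$. In particular, $\sum_z\Pr[X_z=b]=n_b$.

A conditioned solution defines three matrices indexed by $V$:
$$P_{uv}=\mathrm E\,K(X_u,X_v),\qquad D_{uv}=\sum_{a,b}\Pr[X_u=a]\Pr[X_v=b]\,K(a,b),\qquad C=P-D .$$
By (1), $D$ is a nonnegative combination of rank-one Gram matrices, and $C$ is a nonnegative combination of covariance matrices. So by (P1), all three matrices are positive semidefinite, with diagonal entries at most $1-\frac1n$.

Since $P_{uv}\ge0$, we have $-C_{uv}\le D_{uv}$. Positive semidefiniteness also gives
$$-C_{uv}\le\tfrac12(C_{uu}+C_{vv})\le1-\tfrac12(D_{uu}+D_{vv})\le1-D_{uv}.$$
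Adding the two bounds shows that $C_{uv}\ge-\frac12$. Thus Lemma 3 applies to every entry of $C$.

### 3.3 The Algorithm

Independent sampling of labels earns the mean part $D$. Hyperplanes earn the baseline plus a constant fraction of the covariance part $C$. These two trees give the surplus bound, and two further trees handle larger values of $\mathrm{opt}$.

> **Data:** Points $V$, weights $w$, parameter $\eta$
>
> 1. Solve the relaxation for every skeleton and keep a solution of largest value.
> 2. Draw $t$ uniformly from $\{0,\dots,\ell-1\}$, and draw $t$ independent uniform points. Sample their labels from the solution and condition on the outcome. Compute $P$, $D$ and $C$.
> 3. Sample every point's label independently from its marginal. Let $T_1$ be the skeleton with an arbitrary binary tree on the points of each label, and with empty branches pruned.
> 4. Let $T_2=\mathrm{Hyp}(C)$.
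> 5. Run (B2) with the weights $w_{uv}(1+g(C_{uv}))$. Let $T_3$ begin with this bisection and continue, on each side, with the restriction of a fresh copy of $\mathrm{Hyp}(C)$.
> 6. Let $T_4=\mathrm{Hyp}(P)$.
> 7. Return the best of $T_1,T_2,T_3,T_4$.

**Algorithm 1:** Mean and Covariance Rounding

**Theorem 5** *For every $\epsilon>0$, Algorithm 1 with a suitable $\eta=\Theta(\epsilon^2)$ runs in expected time $n^{\mathrm{poly}(1/\epsilon)}$ and returns a tree $T$ with*
$$\mathrm E[\mathrm{val}(T)]\ \ge\ \max\left\{\frac13+\frac8{9\pi+8}\Big(\mathrm{opt}-\frac13\Big),\quad 0.598\,\mathrm{opt},\quad 1-\pi\sqrt{\frac{1-\mathrm{opt}}2}\right\}-\epsilon .$$

**Proof** There are $n^{O(1/\eta)}$ skeletons, which gives the running time.

Let $y=\mathrm E[r(T)]$, so that $y\ge\mathrm E[r(T_i)]$ for each $i$. For a quantity $f_{uv}$, let $\langle f\rangle$ be the expectation over Step 2 of $\frac1W\sum_{u<v}w_{uv}f_{uv}$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to an additive $O(\eta)$, with an absolute constant.

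Conditioning preserves the objective in expectation, so Lemma 4 gives
$$\langle D\rangle+\langle C\rangle=\langle P\rangle\gtrsim\mathrm{opt}.\tag{2}$$

*Every row of $C$ is small on average.* Let $H_t$ be the entropy of $X_u$ given the labels of $t$ independent uniform points, averaged over those points and over a uniform $u$. Then $H_t-H_{t+1}$ is the conditional mutual information of $X_u$ and $X_v$, averaged over independent uniform $u,v$. For $t<\ell$ these differences sum to at most $H_0\le\ln(3/\eta)$. So after Step 2, the expected average mutual information is at most $\eta^4$.

Since $0\le K\le1$, Pinsker's inequality bounds $C_{uv}^2$ by the mutual information of $X_u$ and $X_v$. Therefore $\zeta=(\|C\|_F/n)^{1/2}$ satisfies $\mathrm E[\zeta^4]\le\eta^4$, and so $\mathrm E[\zeta]\le\eta$.

The weights may be concentrated on a few points, so we need a bound for every row. Because $C$ is positive semidefinite,
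$$\sum_zC_{uz}^2=(C^2)_{uu}\le\|C\|_{\mathrm{op}}\,C_{uu}\le\|C\|_F=n\zeta^2 .$$
By Cauchy–Schwarz,
$$\sum_z|C_{uz}|\le n\zeta\qquad\text{for every }u.\tag{3}$$

*The tree $T_1$.* Suppose that $u$ and $v$ receive labels $a$ and $b$. Every other point $z$ whose label is not at or below $a\vee b$ satisfies $uv|z$. By (P2) and independence, the expected number of these points is at least $nK(a,b)-2$. Thus $y\gtrsim\langle D\rangle$, and (2) gives
$$\mathrm{opt}\lesssim y+\langle C\rangle.\tag{4}$$

*The tree $T_2$.* Fix distinct $u,v,z$, and put $\theta=\theta_{uv}$ and $\sigma=\theta_{uz}+\theta_{vz}$. The triangle inequality gives $\sigma\ge\theta$. Also
$$\pi-\sigma=\arcsin C_{uz}+\arcsin C_{vz}\le\tfrac\pi2\left(|C_{uz}|+|C_{vz}|\right).$$
By Lemma 2,
$$g(C_{uv})-\Pr[uv|z]=\frac{2\theta}{\sigma+\theta}\cdot\frac{\pi-\sigma}{\pi+\theta}\le\frac{|C_{uz}|+|C_{vz}|}2.\tag{5}$$
Summing over $z$ and using (3) gives
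$$y\gtrsim\langle g(C)\rangle,\tag{6}$$
where $g$ is applied entrywise.

*The first bound.* By (6), Lemma 3(a) and (4),
$$y\gtrsim\tfrac13+s\langle C\rangle\gtrsim\tfrac13+s(\mathrm{opt}-y).$$
This rearranges to $y-\frac13\gtrsim\frac s{1+s}(\mathrm{opt}-\frac13)$, and $\frac s{1+s}=\frac8{9\pi+8}$.

*The second bound.* Fix a bisection as in (B1) for the original weights, and let $I_{uv}$ indicate that it leaves $uv$ uncut. Put $U=\langle I\rangle\gtrsim\mathrm{opt}$ and $\Gamma=\langle I\,g(C)\rangle$, with products taken entrywise.

Consider a pair that is not cut by the bisection of Step 5. By (5) and (3), its expected value of $n-|(T_3)_{uv}|$ is at least
$$\frac n2+\Big(\frac n2-2\Big)g(C_{uv})-n\zeta\ \ge\ \frac n2\big(1+g(C_{uv})\big)-2-n\zeta .$$
Apply (B2), comparing with the fixed bisection. This gives
$$y\gtrsim0.4388\,(U+\Gamma).\tag{7}$$

Next we bound $\langle C\rangle$. Use Lemma 3(a) on the pairs with $I_{uv}=1$, and use Lemma 3(b) with (6) on the others:
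$$\langle IC\rangle\le\frac{\Gamma-U/3}s,\qquad\langle(1-I)C\rangle\lesssim\frac54(y-\Gamma).$$
Let $\beta=\frac1s-\frac54=2.2842\ldots$. Substituting in (4), and then using (7), we obtain
$$\mathrm{opt}\ \lesssim\ \frac94y+\beta\Gamma-\frac U{3s}\ \lesssim\ \Big(\frac94+\frac\beta{0.4388}\Big)y-\Big(\beta+\frac1{3s}\Big)U .$$
Now $U\gtrsim\mathrm{opt}$, and
$$1+\beta+\frac1{3s}=\frac{3\pi}2-\frac14>4.462,\qquad\frac94+\frac\beta{0.4388}<7.456 .$$
Hence $y\gtrsim\frac{4.462}{7.456}\,\mathrm{opt}>0.598\,\mathrm{opt}$.

*The third bound.* Now let $\theta_{uv}=\arccos P_{uv}$. Since $P_{uv}\in[0,1]$,
$$\sqrt{2(1-P_{uv})}\le\theta_{uv}\le\tfrac\pi2\sqrt{1-P_{uv}} .$$
By Lemma 2, the event $uv|z$ fails in $T_4$ with probability at most
$$\frac{2\theta_{uv}}{\theta_{uz}+\theta_{vz}}\le\frac{\theta_{uv}}2\Big(\frac1{\theta_{uz}}+\frac1{\theta_{vz}}\Big).$$

Fix a label $a$, and list each label $b$ exactly $n_b$ times, in increasing order of $n_{a\vee b}$. The $i$-th entry has $n_{a\vee b}\ge i$. Jensen's inequality and (P2) therefore give
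$$\sum_{z\ne u}\frac1{\theta_{uz}}\le\frac1{\sqrt2}\sum_z\mathrm E\sqrt{\frac n{n_{X_u\vee X_z}}}\le\frac1{\sqrt2}\sum_{i=1}^n\sqrt{\frac ni}\le\sqrt2\,n .$$
It follows that
$$\mathrm E|(T_4)_{uv}|\le2+\sqrt2\,n\,\theta_{uv}\le2+\pi n\sqrt{(1-P_{uv})/2}.$$
By concavity of the square root and (2), $y\ge1-\pi\sqrt{(1-\mathrm{opt})/2}-O(\sqrt\eta)$.

Finally, $\mathrm E[\mathrm{val}(T)]\ge y$. Taking $\eta$ to be a small enough multiple of $\epsilon^2$ makes every error term at most $\epsilon$. ■

## 4. A Sharper Guarantee for Average Linkage

We now bound the surplus of average linkage itself. Let $M$ be the maximum weight of a matching. A heavy matching forces average linkage to form many small clusters, and these earn surplus. If every matching is light, then no tree has value very close to $1$.

**Theorem 6** *The tree $T$ returned by average linkage satisfies*
$$\mathrm{val}(T)\ge\frac13+\frac13\Big(\frac MW-\frac1{n-1}\Big)\qquad\text{and}\qquad\frac{\mathrm{val}(T)}{\mathrm{opt}}\ge\frac13+\frac{\sqrt{2n}-4}{3(n-2)} .$$

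**Proof** Let $\lambda_0$ be the height of the last merge. Lemma 1 gives $\lambda_0\binom n2\le W$.

For $\lambda\ge\lambda_0$, every cluster of $\Pi_\lambda$ has size below $n$. We have $(k-1)(n-k)\ge n-2$ for $2\le k\le n-1$. So the second integrand in Lemma 1 is at least $n-2$ times the number of points that are not singletons of $\Pi_\lambda$.

If $w_{uv}>\lambda$, then $u$ and $v$ are not both singletons of $\Pi_\lambda$, since otherwise a merge of height above $\lambda$ would still be available. So the number of such points is at least the number of edges of weight above $\lambda$ in a fixed maximum-weight matching. That matching has at most $n/2$ edges. Integrating over $\lambda\ge\lambda_0$ gives
$$\mathrm{val}(T)-\frac13\ge\frac{M-n\lambda_0/2}{3W}\ge\frac13\Big(\frac MW-\frac1{n-1}\Big).$$

For the ratio, put $\mu=M/W$ and $\delta=1-\mathrm{opt}$. Let $W_t$ be the weight of the pairs with $|T^*_{uv}|\le t$ in an optimal tree $T^*$, so that $\mathrm{reward}(T^*)=\sum_{t=2}^{n-1}W_t$. The pairs counted by $W_t$ lie in disjoint clusters of size at most $t$. The edges of a complete graph on $t$ vertices split into at most $t$ matchings, so $W_t\le tM$.

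Let $L=\lfloor\sqrt{2n}\rfloor-1$. Then $L(L+1)\le2n-2$, so $\sum_{t=2}^Lt\le n-2$. Therefore
$$(n-2)\delta=\sum_{t=2}^{n-1}\Big(1-\frac{W_t}W\Big)\ge\sum_{t=2}^L(1-t\mu)\ge L-1-(n-2)\mu .$$
This shows that $\mu+\delta\ge(\sqrt{2n}-3)/(n-2)$. Lemma 1 gives $\mathrm{val}(T)\ge\frac13$, and so
$$\frac{\mathrm{val}(T)}{\mathrm{opt}}\ge(1+\delta)\,\mathrm{val}(T)\ge\frac13+\frac13\Big(\mu+\delta-\frac1{n-1}\Big)\ge\frac13+\frac{\sqrt{2n}-4}{3(n-2)} .\qquad■$$

The matching bound also removes the additive error from the surplus guarantee on graphs of bounded degree.

**Corollary 7** *Fix $\Delta$. If every point has at most $\Delta$ positive similarities, then a tree whose expected surplus is at least $0.22$ times the optimal surplus can be found in expected polynomial time.*

**Proof** Vizing's theorem gives $M\ge W/(\Delta+1)$. For $n\ge2\Delta+3$, Theorem 6 then gives $\mathrm{opt}-\frac13\ge\frac1{6(\Delta+1)}$. Apply Theorem 5 with $\epsilon=\frac{\kappa-0.22}{6(\Delta+1)}$. Smaller instances are solved by enumeration. ■

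## 5. Negative Results

This section shows that two earlier algorithms lack a constant-factor surplus guarantee. It also shows that the bounds above have the right form. Table 1 summarizes the results.

| Subject | Instance | Bound |
|---|---|---|
| Average linkage | Shuffled grid | Surplus $O(n^{-1/2})$, against an optimal surplus of $\frac23-o(1)$ [Thm. 8] |
| Bisection, then random splits | Star | Expected surplus $0$, against an optimal surplus of at least $\frac16$ [Sec. 5.2] |
| Polynomial time, no additive error | Quadratic program | No constant fraction of the surplus [Thm. 9] |
| Polynomial time, $\mathrm{opt}\ge1-\delta$ | Small-set expansion | Value $1-\Omega(\sqrt\delta)$ (Charikar and Chatziafratis, 2017) |

**Table 1:** Limits on algorithms. The last two rows rely on complexity assumptions.

### 5.1 Average Linkage

Charikar et al. (2019) use a grid whose columns carry most of the weight, while slightly heavier edges in the rows mislead the algorithm. We shuffle each row. This lets the row weights decay with scale, so the rows can be longer without carrying much weight.

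**Theorem 8** *For all large $n$ there is an instance with $\mathrm{opt}=1-O(n^{-1/2})$ on which average linkage has value $\frac13+O(n^{-1/2})$, however ties are broken.*

**Proof** Let $p$ be a power of two with $\sqrt n/2<p\le\sqrt n$. Let $m=\lfloor n/p\rfloor$, so that $p\le m\le4p$. Arrange $pm$ points in $m$ rows and $p$ columns, and leave the remaining fewer than $p$ points isolated. Two points in the same column have weight $1$.

Order each row by an independent uniform permutation, and build the complete binary tree on that order. Call its clusters of size $k$ the *$k$-blocks*. For $k=1,2,4,\dots,p/2$, two points in sibling $k$-blocks have weight
$$h_k=12\,(k^{-3/2}+1/p).$$
All other weights are zero. The weight within rows is
$$W_{\mathrm{row}}=\sum_k\frac{pm}{2k}\,k^2h_k=6pm\sum_k\Big(k^{-1/2}+\frac kp\Big)<27n,$$
whereas $W\ge p\binom m2=\Omega(n^{3/2})$. A tree that has every column as a cluster shows that
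$$\mathrm{opt}\ge\Big(1-\frac{W_{\mathrm{row}}}W\Big)\frac{n-m}{n-2}=1-O(n^{-1/2}).$$

The weight between two $k$-blocks in different rows is the number of columns they share. Let $j=\lceil k^2h_k\rceil=\lceil12(\sqrt k+k^2/p)\rceil$. The blocks share at least $j$ columns with probability at most
$$\binom kj\Big(\frac kp\Big)^j\le\Big(\frac{ek^2}{pj}\Big)^j .$$
For $k\le p^{1/4}$ this is at most $p^{-6}$, since $j\ge12$. For larger $k$ it is at most $(e/12)^{12p^{1/8}}$, which is below $p^{-6}$ when $p$ is large. There are $O(p^4)$ pairs of blocks. So we can fix the permutations such that, for every $k\le p/2$, any two $k$-blocks in different rows have mean similarity less than $h_k$.

Suppose that the clusters of the grid are currently the $k$-blocks. We claim that average linkage merges siblings until the clusters are the $2k$-blocks. During this phase, each cluster is a $k$-block or a $2k$-block. Unmerged sibling $k$-blocks have mean similarity $h_k$. Any other two clusters in one row have a smaller mean, since $h_k$ is strictly decreasing in $k$. Two clusters in different rows have a smaller mean by the choice of permutations. This proves the claim.

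By induction, the algorithm first builds all the rows, at heights above $1/p$. Any two disjoint unions of rows have mean similarity exactly $1/p$, so the rows then merge at that height. The isolated points join at height $0$.

Now apply Lemma 1. The integral of $\sum_A\binom{|A|}2$ over $\lambda\ge1/p$ is at most $W_{\mathrm{row}}$. For $0<\lambda<1/p$, the only cluster that is not a singleton has $n-|A|<p$. Therefore
$$\mathrm{val}(T)-\frac13\le\frac23\Big(\frac{W_{\mathrm{row}}}W+\frac p{n-2}\Big)=O(n^{-1/2}).\qquad■$$

### 5.2 Bisection Followed by Random Splits

The algorithm analyzed by Alon et al. (2020) makes one bisection and then splits at random. A cut pair earns nothing. An uncut pair earns, per unit weight and in expectation,
$$\frac n2+\frac13\Big(\frac n2-2\Big)=\frac{2(n-1)}3.\tag{8}$$
On the unit-weight star with $n$ even, every bisection leaves $n/2-1$ edges uncut, so the expected value is exactly $\frac13$. Attaching the leaves to the center one at a time gives value $\frac12$.

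### 5.3 Polynomial-Time Algorithms

In the MaxQP problem, the input is a symmetric $N\times N$ matrix $J$ with zero diagonal. The goal is to maximize $q(x)=\sum_{i<j}J_{ij}x_ix_j$ over $x\in\{\pm1\}^N$. Arora et al. (2005) proved that, for some $\gamma_0>0$, approximating MaxQP within a factor of $\log^{\gamma_0}N$ is quasi-NP-hard. We deduce that the additive error in Theorem 5 is necessary.

**Theorem 9** *For some $\gamma>0$, it is quasi-NP-hard to find a tree whose surplus is at least $(\mathrm{opt}-\frac13)/\log^\gamma n$.*

**Proof** Scale $J$ so that $|J_{ij}|\le1$, and let $q^*$ be the optimum of MaxQP. Take $V=[N]\times\{\pm1\}$. For distinct $u=(i,\sigma)$ and $v=(j,\tau)$, put $e_{uv}=\sigma\tau J_{ij}$ and $w_{uv}=1+e_{uv}$.

The $e_{uv}$ sum to zero, and unit weights give every binary tree the reward $\binom n3=(n-2)W/3$. So the surplus of $T$ is a fixed positive multiple of
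$$R(T)=\sum_{u<v}e_{uv}(n-|T_{uv}|)=-\sum_{u<v}e_{uv}|T_{uv}| .$$
For $\chi:V\to\{\pm1\}$, define $x^\chi_i=\frac12(\chi(i,1)-\chi(i,-1))\in\{0,\pm1\}$. Then
$$\sum_{u<v}e_{uv}\chi(u)\chi(v)=4q(x^\chi).$$

If $x^*$ is optimal, then $\chi(i,\sigma)=\sigma x_i^*$ is a bisection whose uncut pairs have total $e$-weight $2q^*$. By (8), some tree has $R\ge\frac43(n-1)q^*$.

Conversely, let $T$ be any binary tree. Order the two children of each node independently at random, and let $\mathrm{pos}(u)$ be the resulting position of leaf $u$. Within any subtree, each leaf has the midpoint as its expected position. Hence $\mathrm E|\mathrm{pos}(u)-\mathrm{pos}(v)|=|T_{uv}|/2$ (Alon et al., 2020, Lemma 3.2).

Let $\chi_t$ equal $1$ on the first $t$ leaves and $-1$ on the others. Then $|\mathrm{pos}(u)-\mathrm{pos}(v)|=\frac12\sum_{t=1}^{n-1}(1-\chi_t(u)\chi_t(v))$, and so
$$R(T)=4\,\mathrm E\sum_{t=1}^{n-1}q(x^{\chi_t}).$$

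Once the order at the least common ancestor of a pair is fixed, its distance is an affine function of the remaining choices. So the method of conditional expectations finds, in polynomial time, an order and a $t$ with $q(x^{\chi_t})\ge R(T)/(4(n-1))$. Since $q$ is multilinear, the zero coordinates can be set to $\pm1$ one at a time without loss.

A tree with an $\alpha$ fraction of the optimal surplus thus yields an $x$ with $q(x)\ge\alpha q^*/3$. The theorem follows for any $\gamma\in(0,\gamma_0)$. ■

The third bound of Theorem 5 is matched by a known result. Let $\mathrm{cost}(T)=nW-\mathrm{reward}(T)$. Assuming the Small-Set Expansion Hypothesis, Charikar and Chatziafratis (2017) proved the following for an absolute constant $c>0$ and every small $\delta>0$. It is NP-hard to distinguish instances having a tree of cost at most $\delta nW$ from instances in which every tree costs at least $c\sqrt\delta\,nW$.

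In our notation, the two cases give $\mathrm{opt}\ge1-\delta$ and $\mathrm{opt}\le1-c\sqrt\delta+O(1/n)$. Under that hypothesis, the square root in Theorem 5 cannot be improved unless $\mathrm P=\mathrm{NP}$.

## 6. Conclusion

The constant-factor guarantee of Moseley and Wang can be strengthened to hold after the reward of a random tree is subtracted, up to an additive error that cannot be avoided (Theorems 5 and 9). Average linkage does not meet this standard. In the worst case, its ratio exceeds $\frac13$ by only $\Theta(n^{-1/2})$ (Theorems 6 and 8).

We have not determined the best constants, either for the surplus or for the ordinary approximation ratio. The running time of Algorithm 1 is also far from practical. It would be useful to know whether a constant fraction of the surplus can be found in time $f(\epsilon)\,\mathrm{poly}(n)$, or by an agglomerative rule.
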